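# Locally Differentially Private Triangle Counting with Few Participants

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that count triangles under edge LDP (Local Differential Privacy) typically collect a report from every user. Without privacy, the triangle density of a degree-bounded graph can be estimated from a constant number of users, by visiting a user and then one of her friends. A private data collector cannot follow edges in this way.

We determine how the error depends on the number of users who take part. Consider $n$ users, maximum degree at most $d$, and at most $m$ participants, where $2\le d\le n/10$ and $1\le m\le n/10$. For pure edge LDP with a fixed privacy budget, the optimal worst-case $l_2$ loss is, up to logarithmic factors,
$$\min\{n^2d^4,\ n^3d^3/m^2\}+\min\{n^2d^3,\ n^4d/m^3\}.$$
Two rounds with a uniform sample attain this rate. The lower bound allows any number of rounds and adaptively chosen participants. For a small constant $\alpha$, root mean squared error $\alpha nd^2$ takes $n^{2/3-o(1)}$ participants when $d=o(\log n)$, but only $\Theta(\sqrt{n/d})$ once $d$ exceeds a large constant times $\log n$.

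## 1 Introduction

The number of triangles in a social graph measures how often two friends of a person know each other. Because friendships are sensitive, Imola, Murakami, and Chaudhuri [7] studied this statistic under edge LDP, in which each user randomizes whatever she reports about her friends. Their algorithm $\mathsf{Local2Rounds}_\triangle$ has expected $l_2$ loss $O(nd^3)$ on graphs with $n$ users and maximum degree $d$.

This guarantee needs all $n$ users to respond, which is a strong requirement in a large network. The experiments in [7] draw a random set of users and analyze the subgraph that they induce. One could rescale the answer for $m$ sampled users by $(n/m)^3$ to estimate the count in the whole graph. The Laplace noise alone would then have variance $\Omega(n^6/m^5)$, so for constant $d$ the estimate is uninformative until $m$ reaches order $n^{4/5}$. How few participants can the best algorithm use?

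Without privacy the answer is a constant. Choose a random user $u$ and a random friend $v$ of $u$, and multiply their number of common friends by $n\deg(u)/6$. This estimate is unbiased and at most $nd^2$, so $O(1/\alpha^2)$ repetitions give error $\alpha nd^2$ (cf. [13]).

Under edge LDP, the collector cannot reliably identify a friend of $u$. It does receive hints, which it can use to choose further participants, and it can return to earlier participants as often as it likes. A user with $d$ friends can also reveal order $d$ bits in total, because each edge is protected separately. A lower bound has to account for all of these possibilities.

**Our contributions.** We treat the privacy budget $\varepsilon$ as a constant and assume $2\le d\le n/10$ and $1\le m\le n/10$. Let
$$\Phi_1=\min\Big\{n^2d^4,\frac{n^3d^3}{m^2}\Big\},\qquad \Phi_2=\min\Big\{n^2d^3,\frac{n^4d}{m^3}\Big\},\qquad \ell=\min\{d,\ln n\}.$$

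- We give two-round algorithms that sample at most $m$ users uniformly and achieve loss $O(\ell(\Phi_1+\Phi_2))$.
- We prove that every protocol with $m$ participants has loss $\Omega(\Phi_1+\Phi_2/\ell)$. This holds even under relationship DP, the weaker privacy notion of [7]. Thus adaptive selection and extra rounds together save at most a factor $O(\log^2 n)$.
- For error $\alpha nd^2$ with a small constant $\alpha$, we show that the required number of participants falls from $n^{2/3-o(1)}$ to $\Theta(\sqrt{n/d})$ as $d$ passes order $\log n$.
- We show that the loss $O(nd^3)$ of [7] is achievable with a tenth of the users. For that many participants it is optimal up to a constant.

Table 1 shows the resulting trade-off. In its middle row, a polynomial increase in the number of participants can bring no more than a polylogarithmic gain.

| Participants | Optimal $l_2$ loss |
|---|---|
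| $m\le\sqrt{n/d}$ | $n^2d^4$ |
| $\sqrt{n/d}\le m\le\sqrt n$ | $n^3d^3/m^2$ |
| $\sqrt n\le m\le (n/d)^{2/3}$ | $n^2d^3$ |
| $(n/d)^{2/3}\le m\le n/d^2$ | $n^4d/m^3$ |
| $n/d^2\le m$ | $n^3d^3/m^2$ |

*Table 1: Optimal loss, up to logarithmic factors, for $d\le n^{1/4}$ and $m\le n/10$. For $d\ge n^{1/4}$ the rate is $\Phi_1$ throughout.*

## 2 Related Work

**Graph LDP.** Edge LDP is due to Qin et al. [12]. For triangles, [7] proves a one-round lower bound of $\Omega(nd^2)$ on the loss. Eden et al. [4] prove that on general graphs the additive error is $\Omega(n^2)$ without interaction and $\Omega(n^{3/2})$ with it. Chen and Peng [3] show that the optimal interactive additive error is $\sqrt n\,d$ up to logarithmic factors. The algorithms in [6, 8] reduce the communication per user. These works place no limit on participation, and their lower bounds do not grow as $m$ decreases.

**Graph sampling.** The closest work is by Klusowski and Wu [9]. They observe, without privacy, the neighbor lists of users sampled independently with probability $m/n$. For triangles, their minimax loss [9, Theorem 3] is $\Theta(\Phi_1)$. We use their negatively weighted estimator in Section 4.1, and we follow them in comparing graphs that look alike from any single vertex.

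Their lower bound fails for non-private adaptive selection, as the estimator in Section 1 shows. We prove that privacy restores it. We also show that privacy adds the term $\Phi_2$, which can be polynomially larger.

**Upper/lower-bound techniques.** Privately estimating a noise scale before using it appears in [7, 8, 14]. McGregor et al. [10] prove a square-root barrier for two-party private inner products. We use their observation that, given a transcript, the inputs stay independent and each bit stays uncertain.

We need a second-moment bound on a likelihood ratio for sparse sets, which Lemma 1 supplies. It is in the spirit of the correlation inequality of Chakrabarti and Regev [2] and the divergence bound of Hadar et al. [5]. Its proof uses the known technique of reducing correlations by conditioning on random coordinates [1, 11].

## 3 Preliminaries

### 3.1 Graphs and Protocols

**Graphs.** Let $G=(V,E)$ be an undirected graph on $n$ users, with adjacency bits $a_{u,v}$. User $v$ knows only her set of friends $N(v)$. Let $c_{u,v}=|N(u)\cap N(v)|$, and let $f_\triangle(G)$ be the number of triangles. An *$s$-random subset* contains each element independently with probability $s$.

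**Protocols.** The collector repeatedly names a user and a query, as a randomized function of the transcript so far, and that user replies publicly. The number of steps may be any finite number. The estimate is a function of the transcript. A protocol has *$m$ participants* if it never names more than $m$ distinct users. Other users convey nothing, not even by choosing to stay silent.

For any transcript or prefix $\pi$, the probability factorizes as
$$\Pr[\pi\mid G]=F_0(\pi)\prod_{v\in V}F_v(\pi,N(v)),\tag{1}$$
where $F_v\equiv1$ if $v$ has not replied. For continuous messages, probabilities are read as densities.

### 3.2 Local Differential Privacy

**Definition 1.** A protocol provides *$\varepsilon$-edge LDP* [12] if adding or removing one element of $N(v)$ changes $F_v(\pi,N(v))$ by a factor of at most $e^\varepsilon$, for all $v$ and $\pi$. It provides *$\varepsilon$-relationship DP* [7] if adding or removing one edge of $G$ changes $\Pr[\pi\mid G]$ by a factor of at most $e^\varepsilon$.

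Privacy is required on all graphs. The first condition holds whenever the budgets of each user's replies sum to at most $\varepsilon$. By (1), it implies $2\varepsilon$-relationship DP.

### 3.3 Utility Metrics

The *loss* of an estimate $\hat f$ is the maximum of $\mathbb E[(\hat f-f_\triangle(G))^2]$ over graphs of maximum degree at most $d$. Let $R(n,d,m)$ be the infimum of the loss over $\varepsilon$-edge LDP protocols with $m$ participants.

We write $\mathrm{TV}$ for total variation distance. Unless stated otherwise, the positive constants $c,C$ and those in asymptotic notation depend only on $\varepsilon$. They may change from line to line.

## 4 Algorithms

Section 4.1 gives the upper bounds, Section 4.2 the lower bounds, and Section 4.3 their consequences. All proofs are in Appendix A.

### 4.1 Two-Round Algorithms with Sampled Users

**Algorithm.** Two sampled vertices of a triangle together know all three of its edges. We therefore estimate the sum of $c_{u,v}$ over sampled edges. One edge can change this sum by about $d$, but when $m$ is small, few participants share many friends with another participant. Each participant privately checks whether she does, and scales her noise accordingly.

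Let $\rho=m/(2n)$ and $\gamma=e^{\varepsilon/3}/(e^{\varepsilon/3}-1)$. For a sufficiently large constant $C_0$, let
$$\lambda=C_0(\sqrt{d\ln n}+\ln n),\qquad \tilde d=\min\{d,\lceil C_0(\rho d+\ln n)\rceil\}.$$

**Algorithm 1: $\mathsf{Pair}_\triangle$**

1. Draw a $\rho$-random set $S\subseteq V$. If $|S|>m$, output $0$ without naming anyone.
2. *First round.* Each $v\in S$ applies randomized response with budget $\varepsilon/3$ to all her adjacency bits. The collector publishes the unbiased estimates $\hat a_{v,w}\in[-\gamma,\gamma]$, with $\hat a_{v,v}=0$.
3. *Second round.* Each $u\in S$ does the following.
   - Compute $\hat c_{u,v}=\sum_{w\in N(u)}\hat a_{v,w}$ for all $v\in S\setminus\{u\}$.
   - Release $\hat\mu_u=\max_v|\hat c_{u,v}|+\mathrm{Lap}(3\gamma/\varepsilon)$, where an empty maximum is $0$.
   - Set $b_u=\min\{\gamma d,\ \max\{\hat\mu_u,0\}+\lambda\}$.
   - Clip each $\hat c_{u,v}$ to $[-b_u,b_u]$ and sum over $v\in N(u)\cap S$, keeping at most the $\tilde d$ smallest IDs. Add $\mathrm{Lap}(3(2b_u+\gamma\tilde d)/\varepsilon)$ and release the result $\hat w_u$.
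4. Output $\frac1{6\rho^2}\sum_{u\in S}\hat w_u$.

We use two variants.

- $\mathsf{PairCut}_\triangle$ sums only over users with $\hat\mu_u>2\lambda$. It accepts some bias in exchange for discarding most of the noise.
- $\mathsf{PairMix}_\triangle$ runs two algorithms in parallel on the same $S$, each with budget $\varepsilon/2$. They are $\mathsf{Pair}_\triangle$, with output $\hat T$, and $\mathsf{Local2Rounds}_\triangle$ on $G[S]$ with degree bound $\tilde d$, with output $\hat T'$. It returns $3\hat T-2\hat T'/\rho^3$. These weights come from [9].

**Theoretical properties.**

**Theorem 1.** *All three algorithms provide $\varepsilon$-edge LDP, use two rounds, and have $m$ participants.*

**Theorem 2.** *Let $2\le d<n$ and $1\le m\le n$.*

*(a) $\mathsf{Pair}_\triangle$ has loss $O(n^2d^4/m+n^3d^3/m^2+\ell n^4d/m^3)$.*

*(b) If $d\ge\ln n$, then $\mathsf{PairCut}_\triangle$ has loss $O(n^2d^4/m+n^3d^3/m^2+\ell n^2d^3)$.*

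*(c) If $m\ge (n\ln n)/d$ or $m\ge n/20$, then $\mathsf{PairMix}_\triangle$ has loss $O(n^3d^3/m^2)$.*

### 4.2 Lower Bounds

The next two theorems apply to every $\varepsilon$-relationship DP protocol with $m\ge1$ participants, for $d\ge2$.

**Theorem 3.** *If $d\le n/10$ and $m\le n/10$, the loss is $\Omega(\Phi_1)$.*

**Theorem 4.** *There are constants $c,C>0$ for which the following hold.*

*(a) If $m\le cn/d^2$, the loss is $\Omega(\Phi_2/d)$. If also $d\ge24\ln n$, it is $\Omega(\Phi_2)$.*

*(b) If $m\le ce^{-Cd}n^{2/3}$, the loss is $\Omega(n^2d^4)$.*

We hide many small subgraphs at random locations.

**Definition 2 (Gadget).** Fix a size limit $g\ge3$, and let $W_+,W_-\subseteq V$ be disjoint. If $|W_+|+|W_-|\le g$, let $\Gamma^+$ consist of a clique on $W_+$ and a clique on $W_-$, and let $\Gamma^-$ be the complete bipartite graph between them. Otherwise both graphs are empty.

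One member of a gadget cannot tell which type it has. Two members may be able to, by comparing their friends. To hinder them, we add random background edges. The next lemma shows that order $d$ background friends mask order $\sqrt d$ common friends.

Call a positive set function *$\varepsilon$-smooth* if adding or removing one element changes it by a factor of at most $e^\varepsilon$.

**Lemma 1.** *Let $\varphi,\psi$ be $\varepsilon$-smooth functions on the subsets of a finite set $U$, and let $0<p\le1/2$. Let $X,Y$ be $p$-random subsets and $W$ an $s$-random subset of $U$, all independent. Put $k(s)=\mathbb E[\varphi(X\cup W)\psi(Y\cup W)]$. Then for $0\le s\le1/4$,*
$$k(s)^2\le \exp(Cs^2|U|/p)\,k(0)\,k(2s).$$

In our application, $k(s)/k(0)$ is essentially the likelihood ratio of a transcript. The lemma bounds its square by another likelihood ratio, whose mean is bounded however many rounds are used.

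**Lemma 2.** *Let $B$ be an Erdős–Rényi graph on $V$ with edge probability $p\in[0,1/2]$. Independently, let $W_+,W_-$ be independent $s$-random subsets of a fixed set $V_0\subseteq V$, conditioned on being disjoint, where $s\le1/4$. For an $\varepsilon$-relationship DP protocol with $m\le n$ participants, let $\theta$ be the total variation distance between its transcripts on $B\cup\Gamma^+$ and $B\cup\Gamma^-$.*

*(a) $\theta\le C(ms)^2$.*

*(b) If $ms\le1$ and $ns^2\le1/2$, then $\theta\le C(\Lambda s^2m^{3/2}+(ms)^3)$ with $\Lambda=e^{2\varepsilon g}$. If $p>0$, this also holds with $\Lambda=\exp(Cs^2n/p)$.*

The improvement from $m^2$ to $m^{3/2}$ arises because each reply affects fewer than $m$ of the $\binom m2$ pairs of participants.

**Hard graphs.** Let $J=\lceil2n/g\rceil$. We use $h$ independent *layers*, each with $J$ gadgets. In each layer, each user independently joins no gadget with probability $1/2$. Otherwise she joins a uniformly random side of a uniformly random gadget.

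For $\sigma\in\{+,-\}$, let $G^\sigma$ be the union of the background $B$ and all gadgets, taken with type $\sigma$. If its maximum degree exceeds $d$, replace it by the empty graph. We use three settings.

| Setting | $g$ | $h$ | $p$ |
|---|---|---|---|
| Large | $d+1$ | $1$ | $0$ |
| Small | $3$ | $\lfloor d/2\rfloor$ | $0$ |
| Masked (for $d\ge24\ln n$) | $\lfloor\sqrt d\rfloor$ | $\lfloor\sqrt d/2\rfloor$ | $d/(4n)$ |

Put $D=nhg^2=\Theta(ndg)$ and $\kappa=dm^{3/2}/n$.

**Proposition 1.** *There is an absolute constant $\delta>0$ with the following properties. Assume $n\ge Cd^2$, or only $n>d$ in the Large setting.*

*(a) $\Pr[f_\triangle(G^+)\ge2\delta D]\ge\delta$ and $\Pr[f_\triangle(G^-)>\delta D]\le\delta/8$.*

*(b) In the Large setting, the transcripts on $G^+$ and $G^-$ of any $\varepsilon$-relationship DP protocol with $m$ participants satisfy $\mathrm{TV}\le Cm^2d/n$.*

*(c) If $n\ge Cd^2$ and $\kappa\le1$, then $\mathrm{TV}\le Ce^{Cd}\kappa$ in the Large setting, and $\mathrm{TV}\le C\kappa+2/n$ in the other two.*

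### 4.3 The Required Number of Participants

**Corollary 1.** *For $2\le d\le n/10$ and $1\le m\le n/10$,*
$$c\,(\Phi_1+\Phi_2/\ell)\le R(n,d,m)\le C\ell\,(\Phi_1+\Phi_2).$$
*Moreover, $R(n,d,\lfloor n/10\rfloor)=\Theta(nd^3)$.*

**Corollary 2.** *Fix a sufficiently small $\alpha>0$, and let $m^*$ be the least $m$ with $R(n,d,m)\le(\alpha nd^2)^2$. Let $n\to\infty$ with $2\le d\le n/10$. With constants depending on $\varepsilon$ and $\alpha$,*

- *$m^*=\Theta(n^{2/3})$ if $d$ is fixed (with constants also depending on $d$);*
- *$m^*=n^{2/3-o(1)}$ if $d=o(\log n)$;*
- *$m^*=\Theta(\sqrt{n/d})$ if $d\ge C\ln n$.*

The 2-star algorithm of [7], run on $m$ random users and rescaled, has loss $O(n^2d^4/m)$. Hence on graphs with $\Omega(nd^2)$ 2-stars, the same orders of participation suffice to estimate the clustering coefficient to any constant additive error.

## 5 Conclusions

We determined the loss of edge LDP triangle counting as a function of the number of participants, up to logarithmic factors, for fixed $\varepsilon$ and $d,m\le n/10$. Uniform sampling with two rounds is nearly optimal throughout this range. The exact logarithmic factors, the dependence on $\varepsilon$, and approximate DP remain open.

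## A Proof of Statements in Section 4

### A.1 Proof of Theorem 1

The set $S$ does not depend on $G$. Fix the first-round outputs and change one bit of $u$'s list. Each $\hat c_{u,v}$, and hence $\max_v|\hat c_{u,v}|$, changes by at most $\gamma$.

Now also fix $\hat\mu_u$. The clipped sum gains at most one term and loses at most one term. Its other terms, at most $\tilde d$ of them, each change by at most $\gamma$. Its sensitivity is therefore at most $2b_u+\gamma\tilde d$.

Each of the three releases costs $\varepsilon/3$, and composition gives $\varepsilon$-edge LDP. For $\mathsf{PairMix}_\triangle$ we also use that $\mathsf{Local2Rounds}_\triangle$ provides edge LDP with its total budget [7, Theorem 5]. The numbers of rounds and participants are immediate. ∎

### A.2 Proof of Theorem 2

We repeatedly use $c_{v,w}\le d$ and $\sum_{w\ne v}c_{v,w}\le d^2$. Stopping when $|S|>m$ adds at most $n^2d^4e^{-m/6}=O(n^3d^3/m^2)$ to the loss, so we analyze the algorithms without this rule.

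**Sampling error.** Define
$$T_2=\frac1{3\rho^2}\sum_{\{u,v\}\in E(G[S])}c_{u,v},\qquad T_3=\frac{f_\triangle(G[S])}{\rho^3}.$$
The variables $y_v=\mathbf 1\{v\in S\}/\rho-1$ are independent and centered, with variance at most $1/\rho$. A triangle $uvw$ contributes
$$1+\tfrac23(y_u+y_v+y_w)+\tfrac13(y_uy_v+y_uy_w+y_vy_w)$$
to $T_2$. It contributes $1-(y_uy_v+y_uy_w+y_vy_w)-2y_uy_vy_w$ to $3T_2-2T_3$. Both statistics are therefore unbiased. Distinct monomials are orthogonal, so
$$\mathbb V[T_2]=O\Big(\frac{nd^4}\rho+\frac{nd^3}{\rho^2}\Big),\qquad \mathbb V[3T_2-2T_3]=O\Big(\frac{nd^3}{\rho^2}+\frac{nd^2}{\rho^3}\Big).\tag{2}$$

**Randomized response.** Let $T^*=\frac1{6\rho^2}\sum_{u\in S}\sum_{v\in N(u)\cap S}\hat c_{u,v}$. Then
$$T^*-T_2=\frac1{6\rho^2}\sum_{v\in S}\sum_{w\ne v}(\hat a_{v,w}-a_{v,w})\,|S\cap N(v)\cap N(w)|.$$
Given $S$, the summands are independent and centered. Thus
$$\mathbb E[(T^*-T_2)^2]\le\frac{\gamma^2}{\rho^4}\sum_{v\ne w}\rho(\rho^2c_{v,w}^2+\rho c_{v,w})=O(nd^3/\rho^2).\tag{3}$$

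**A good event.** Let $\mathcal E$ be the event that, for all distinct $u,v\in S$,

- $|\hat c_{u,v}-c_{u,v}|\le\lambda/2$;
- the noise in every $\hat\mu_u$ is at most $\lambda/2$ in absolute value;
- $G[S]$ has maximum degree at most $\tilde d$.

Hoeffding's inequality, the Laplace tail, and the Chernoff bound give $\Pr[\mathcal E^c]\le n^{-C}$ for any desired $C$, once $C_0$ is large. All sums and final noise scales are bounded by a fixed polynomial in $n$. Hence $\mathcal E^c$ contributes $O(1)$ to the loss.

On $\mathcal E$, no term is clipped or truncated. Let $c_u^*=\max_{v\in S\setminus\{u\}}c_{u,v}$. On $\mathcal E$ we have $|\hat\mu_u-c_u^*|\le\lambda$, so $b_u\le\min\{\gamma d,c_u^*+2\lambda\}$. Also,
$$\mathbb E\sum_{u\in S}(c_u^*)^2\le\rho^2\sum_{u\ne v}c_{u,v}^2\le\rho^2nd^3.\tag{4}$$

**(a)** On $\mathcal E$, the output is $T^*$ plus conditionally independent centered noise terms, and $b_u^2+\tilde d^2=O((c_u^*)^2+d\ell+\rho^2d^2)$. By (4), the noise contributes $O(nd^3/\rho^2+nd\ell/\rho^3)$. Combining this with (2) and (3) proves (a).

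**(b)** On $\mathcal E$, a retained user has $c_u^*\ge\lambda$, so $b_u^2+\tilde d^2=O((c_u^*)^2+\rho^2d^2)$. The noise now contributes $O(nd^3/\rho^2)$.

A discarded user has $|\hat c_{u,v}|\le4\lambda$ for all $v$. The discarded part of $T^*$ is therefore $O(\lambda|E(G[S])|/\rho^2)$ in absolute value. Its second moment is
$$O\big(\lambda^2(n^2d^2+nd^2/\rho+nd/\rho^2)\big)=O(\ell n^2d^3+nd^3/\rho^2),$$
because $\lambda^2=O(d\ell)$, $\ell\le d$, and $1/\rho\le2n$. With (2) and (3), this proves (b).

**(c)** Here $\rho d=\Omega(1)$ and $\tilde d=O(\rho d)$. By [7, Theorem 6], $\mathsf{Local2Rounds}_\triangle$ has expected $l_2$ loss $O(|S|\tilde d^3)$ when $G[S]$ has maximum degree at most $\tilde d$. Thus
$$\mathbb E[(\hat T'/\rho^3-T_3)^2]=O(n\tilde d^3/\rho^5)=O(nd^3/\rho^2).$$
The proof of (a) gives the same bound on $\mathbb E[(\hat T-T_2)^2]$. The second bound in (2) completes the proof. ∎

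### A.3 Proof of Lemma 1

Let $N=|U|$. We first show that
$$(\ln k)''(0)\ge-CN/p.\tag{5}$$

**Reduction to covariances.** Reweight the law of $X$ by $\varphi$ and the law of $Y$ by $\psi$, keeping them independent. Until (5) is proved, all moments refer to these reweighted laws. Put
$$\xi_w=\mathbf 1\{w\in X\}/p,\qquad \eta_w=\mathbf 1\{w\in Y\}/p,\qquad Z_w=\xi_w\eta_w.$$
By smoothness, given any set of other coordinates, $\xi_w$ and $\eta_w$ have means at most $e^\varepsilon$ and variances at most $e^\varepsilon/p$.

Adding $W$ to both original sets multiplies the density at coordinate $w$ by $1-s+sZ_w$. Hence $k(s)/k(0)=\mathbb E\prod_w(1+s(Z_w-1))$, and
$$(\ln k)''(0)=\sum_{w\ne w'}\mathrm{Cov}(Z_w,Z_{w'})-\sum_w(\mathbb EZ_w-1)^2.$$
The last sum is $O(N)$. It remains to bound the first sum from below, and we may assume $N\ge2$.

**Conditioning.** Fix $I\subseteq U$. Given $X\cap I$ and $Y\cap I$, let $a,b$ be the mean vectors and $\Sigma,\Sigma'$ the covariance matrices of $\xi,\eta$ on $U\setminus I$. For distinct $w,w'\notin I$, the law of total covariance gives
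$$\mathrm{Cov}(Z_w,Z_{w'})=\mathrm{Cov}(a_wb_w,a_{w'}b_{w'})+\mathbb E\big[b_w\Sigma_{ww'}b_{w'}+a_w\Sigma'_{ww'}a_{w'}+\Sigma_{ww'}\Sigma'_{ww'}\big].$$
The first three terms are entries of positive semidefinite matrices of trace $O(N/p)$. The off-diagonal entries of such a matrix sum to at least minus its trace. Summing over distinct $w,w'\notin I$ gives
$$\sum\mathrm{Cov}(Z_w,Z_{w'})\ge-\frac{CN}p-\frac12\sum\mathbb E\big[\Sigma_{ww'}^2+(\Sigma'_{ww'})^2\big].\tag{6}$$

**Choice of $I$.** Order $U$ uniformly at random as $w_1,\dots,w_N$, and let $I_j=\{w_1,\dots,w_j\}$. Averaging also over the order, define
$$\nu_j=\mathbb E\big[(\mathbb E[\xi_{w_N}\mid X\cap I_j])^2\big]\in[0,e^{2\varepsilon}]\qquad(0\le j<N).$$
The difference $\nu_{j+1}-\nu_j$ is the expected conditional variance of $\mathbb E[\xi_{w_N}\mid X\cap I_{j+1}]$ given $X\cap I_j$. So for $I=I_j$ and $j\le N-2$, the Cauchy–Schwarz inequality gives
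$$\mathbb E[\Sigma_{w_{j+1}w_N}^2]\le(e^\varepsilon/p)(\nu_{j+1}-\nu_j).$$
The same argument applies to $\Sigma'$. By telescoping, some $j\le N/2-1$ satisfies
$$\mathbb E\big[\Sigma_{w_{j+1}w_N}^2+(\Sigma'_{w_{j+1}w_N})^2\big]\le C/(pN).$$

Average (6) over $I=I_j$ for this $j$. The right side is at least $-CN/p$. The left side is $\sum_{w\ne w'}\mathrm{Cov}(Z_w,Z_{w'})$ times the probability that a fixed pair avoids $I_j$. That probability is at least $1/4$, which proves (5).

**Other values of $s$.** Let $s_0\le1/2$, and let $W_0$ be $s_0$-random. Then
$$k(s_0+(1-s_0)t)=\mathbb E[k_{W_0}(t)],$$
where $k_{W_0}$ is defined from the smooth functions $\varphi(\cdot\cup W_0)$ and $\psi(\cdot\cup W_0)$ on $U\setminus W_0$. Applying (5) to each $k_{W_0}$, and then Cauchy–Schwarz, gives
$$(1-s_0)^2k''(s_0)\ge\mathbb E\Big[\frac{k'_{W_0}(0)^2}{k_{W_0}(0)}\Big]-\frac{CN}pk(s_0)\ge(1-s_0)^2\frac{k'(s_0)^2}{k(s_0)}-\frac{CN}pk(s_0).$$
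Thus $(\ln k)''\ge-4CN/p$ on $[0,1/2]$. It follows that $\ln k(0)+\ln k(2s)-2\ln k(s)\ge-4Cs^2N/p$. ∎

### A.4 Proof of Lemma 2

**Extended transcripts.** By adding empty queries, we may assume that exactly $m$ users $u_1,\dots,u_m$ are named, in this order.

After $u_j$ is first named, and before she replies, we disclose the background bits $B_{u_iu_j}$ for $i<j$, one per step. We call $u_i$ the *owner* of that step. The owner of a reply is its sender, and the collector's steps have no owner. Disclosures concern only $B$, whatever other edges are present. They can only increase the total variation distance.

Let $S_\tau$ be the set of users named by step $\tau$, and let $\tau_j$ be the step at which $u_j$ is first named. Write $\mathbb E_0$ for expectation when the input is $B$ alone.

For a fixed edge set $\Gamma$, let $L_\tau(\Gamma)$ be the likelihood ratio of the first $\tau$ steps under input $B\cup\Gamma$ against input $B$. It is a martingale under $\mathbb E_0$. For fixed $B$, the extended transcript is a function of the original transcript. Hence changing one edge of $\Gamma$ changes $L_\tau(\Gamma)$ by a factor of at most $e^\varepsilon$.

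Each undisclosed bit of $B$ enters at most one nonconstant factor in (1). Write $B(v)$ and $\Gamma(v)$ for neighbor sets, and suppress $\pi$. Then
$$L_\tau(\Gamma)=\prod_vL_{\tau,v}(\Gamma(v)),\qquad L_{\tau,v}(A)=\frac{\mathbb E_B[F_v(B(v)\cup A)\mid\text{disclosed bits}]}{\mathbb E_B[F_v(B(v))\mid\text{disclosed bits}]}.\tag{7}$$
We use three consequences of this formula:

- $L_{\tau,v}(\emptyset)=1$.
- $L_{\tau,v}\equiv1$ until $v$ first replies.
- $L_{\tau,v}$ changes only at steps owned by $v$.

We omit $\tau$ at the end of the protocol.

From now on, $W_+,W_-$ are independent $s$-random subsets of $V_0$ with no conditioning. Let $\omega\ge1-ns^2$ be the probability that they are disjoint. Call them *valid* if they are disjoint and have total size at most $g$. Oversized gadgets are empty for both types, so
$$2\theta\le\omega^{-1}\,\mathbb E_0\Big|\mathbb E_W\big[\mathbf 1\{\text{valid}\}(L(\Gamma^+)-L(\Gamma^-))\big]\Big|.\tag{8}$$
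We split the inner expectation according to the number of *hits*, meaning named users in $W_+\cup W_-$.

**At most one hit.** With no hit, both ratios equal $1$. With one hit $u$, move $u$ to the other side of the gadget. This preserves probability and validity, and it exchanges $\Gamma^+(u)$ and $\Gamma^-(u)$. By (7), these terms cancel.

**Many hits.** Fix a type. Let $q_r$ be the probability that the pair is valid and that the protocol, run with this gadget, makes at least $r$ hits. Then $q_0\le\omega$.

Let $1\le r\le3$. Consider a prefix ending at step $\tau_j$, together with a valid pair for which $u_j$ is the $r$-th hit. Removing $u_j$ gives a valid pair with $r-1$ hits in this prefix. This map is at most two-to-one, and it multiplies the prior probability by $(1-s)/s$.

Since $u_j$ has not replied, only her edges to the $r-1$ earlier hits affect (7). The probability of the prefix therefore changes by a factor of at most $e^{2\varepsilon}$. Summing over prefixes and over $j$ gives $q_r\le Cms\,q_{r-1}$.

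Thus terms with at least two hits contribute $O((ms)^2)$ to (8), which proves (a). Terms with at least three hits contribute $O((ms)^3)$. For (b) we have $\omega\ge1/2$, and it remains to treat exactly two hits.

**Exactly two hits.** Fix $i<j$, and write $u=u_i$ and $v=u_j$. We now let $W_\pm$ denote the sides with $u,v$ removed. Call them *admissible at $\tau$* if they are disjoint, avoid $S_\tau$, and have total size at most $g-2$.

For signs $x,y$ and $z\in\{0,1\}$, let $\Gamma_{xyz}$ join $u$ to $W_x$ and $v$ to $W_y$, and let it contain $uv$ exactly when $z=1$. For $\tau\ge\tau_j$, define
$$K^{xyz}_{ij}(\tau)=\mathbb E_W[\mathbf 1\{\text{admissible at }\tau\}L_\tau(\Gamma_{xyz})],$$
$$A_{ij}(\tau)=\mathbf 1\{u,v\in V_0\}\sum_{x,y\in\{\pm1\}}xy\,\big(K_{ij}^{xy1}(\tau)-K_{ij}^{xy0}(\tau)\big).$$

In a gadget of type $\sigma$, the four placements of $u,v$ correspond to the four pairs $(x,y)$, and $uv$ is present exactly when $xy=\sigma$. So the two-hit part of the inner expectation in (8) equals
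$$\Big(\frac s{1-s}\Big)^2\sum_{i<j}A_{ij}.\tag{9}$$
At step $\tau_j$, user $v$ has not replied, so $K^{xyz}_{ij}$ does not depend on $y$. Hence $A_{ij}(\tau_j)=0$.

Each process $K=K^{xyz}_{ij}$ changes in two ways.

- At an owned step it has a martingale increment. By (7), the increment is zero unless the owner is $u$ or $v$.
- When a new user $u_r$ is named, it loses the pairs that contain $u_r$. Removing $u_r$ from such a pair gives a pair admissible at $\tau_r$ and deletes at most two edges. As above, the decrease is at most $Cs\,K(\tau_r)$.

**Moments of $K$.** We claim that, for every stopping time $\tau\ge\tau_j$,
$$\mathbb E_0K(\tau)\le e^\varepsilon,\qquad \mathbb E_0K(\tau)^2\le C\Lambda^2.\tag{10}$$
For all $\tau\ge0$, define
$$\bar K_s(\tau)=\mathbb E_W\big[\mathbf 1\{(W_x\cup W_y)\cap S_\tau=\emptyset\}\,L_{\tau,u_i}(W_x)L_{\tau,u_j}(W_y)\big],$$
reading a factor as $1$ until its user is named. This process starts at $1$, has martingale increments at owned steps, and can only decrease at other steps. So $\mathbb E_0\bar K_s(\tau)\le1$, and the same holds at rate $2s$. Since $K\le e^\varepsilon\bar K_s$, the first bound follows.

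The graph $\Gamma_{xyz}$ has at most $2g$ edges, so $K\le e^{2\varepsilon g}$. This gives the second bound with $\Lambda=e^{2\varepsilon g}$.

Now let $p>0$. Fix a prefix, and put $U=V_0\setminus S_\tau$. For $A\subseteq U$, define
$$\varphi(A)=\mathbb E_B[F_u(A\cup(B(u)\setminus U))\mid\text{disclosed bits}],$$
and define $\psi$ likewise for $v$. An edge from $u$ to $U$ affects only the factor $F_u$ in (1). Relationship DP therefore makes $\varphi$, and similarly $\psi$, $\varepsilon$-smooth. For $W\subseteq U$ we have $L_{\tau,u}(W)=\mathbb E\varphi(X\cup W)/\mathbb E\varphi(X)$, where $X$ is $p$-random in $U$.

Divide $\bar K_s(\tau)$ by the probability of avoiding $S_\tau$. If $x=y$, the result is $k(s)/k(0)$ from Lemma 1. If $x\ne y$, it is a product of two such ratios, each with one of $\varphi,\psi$ replaced by a constant. At rate $2s$, the avoidance probability is at least $(1-2s)^{2m}\ge e^{-8}$. Lemma 1 thus gives
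$$\bar K_s(\tau)^2\le e^8\exp(Cs^2n/p)\,\bar K_{2s}(\tau).$$
Taking expectations proves (10).

**Summing over pairs.** By (10), the decreases of one process $K$ have expected total $O(ms)$. Over all pairs, they contribute $O(m^3s)$ to $\mathbb E_0|\sum_{i<j}A_{ij}|$.

At step $\tau_r$, the value $K^2$ decreases by at most $CsK(\tau_r)^2$. Telescoping $K^2$ and using (10) gives
$$\mathbb E_0\sum_{\text{owned steps}}(\Delta K)^2\le\mathbb E_0K^2+Cs\sum_{r>j}\mathbb E_0K(\tau_r)^2\le C\Lambda^2.$$

Let $M$ be the sum of all increments of all $A_{ij}$ at owned steps. Each such step changes fewer than $m$ of the $A_{ij}$. By orthogonality of martingale increments and Cauchy–Schwarz,
$$\mathbb E_0M^2\le m\sum_{i<j}\mathbb E_0\sum_{\text{owned steps}}(\Delta A_{ij})^2\le Cm^3\Lambda^2.$$
Since each $A_{ij}$ starts at zero, $\mathbb E_0|\sum_{i<j}A_{ij}|\le C(\Lambda m^{3/2}+m^3s)$. Substituting into (9) proves (b). ∎

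### A.5 Proof of Proposition 1

The gadgets contribute at most $h(g-1)$ to any degree. This is at most $d$, and at most $d/2$ in the Masked setting. In that setting, some background degree exceeds $d/2$ with probability at most $ne^{-d/12}\le1/n$. So replacement by the empty graph has probability at most $1/n$ there, and never occurs in the other settings. We analyze the graphs before replacement.

**(a)** In one layer, three given users join the same side of the same gadget with probability $1/(32J^2)$. The number of other members has mean at most $g/4$. By Markov's inequality, it is at most $g-3$ with probability at least $1/4$.

Let $Y$ count the triples that form a triangle within at least one layer of $G^+$. The layers are independent and $h/(32J^2)\le1$, so
$$\mathbb EY\ge\binom n3\frac{h}{256J^2}\ge4\delta D$$
for an absolute constant $\delta>0$. Also $Y\le D$ always. Hence $\Pr[Y\ge2\delta D]\ge2\delta$, which gives the first claim even after replacement.

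Each layer of $G^-$ is bipartite, so $G^-$ has no triangles in the Large setting. For the other settings, let $q=p+h/J=O(d/n)$. Assign each edge of a triangle to the background or to a layer containing it. Either no two edges are assigned to the same layer, or exactly two are. A given triple is therefore a triangle with probability at most $q^3+3hq/J^2$.

Thus $\mathbb Ef_\triangle(G^-)=O(d^3)$. Since $D=\Omega(nd)$ and $n\ge Cd^2$, Markov's inequality gives the second claim.

**(b) and (c).** Change the types of the $hJ$ gadgets one at a time. At each change, condition on the sides of all other gadgets. Their edges form a fixed graph $G_0$. Running the protocol on $G\cup G_0$ defines an $\varepsilon$-relationship DP protocol for $G$, with $m$ participants.

Let $V_0$ be the users who joined no other gadget in the current layer. Each of them independently chooses no side, side $+$, or side $-$, with odds $1:\frac1{2J}:\frac1{2J}$. This is the distribution in Lemma 2, with
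$$s=\frac1{2J+1}\le\frac g{4n}\le\frac14.$$

In the Large setting, Lemma 2(a) gives total distance at most $CJ(ms)^2=O(m^2d/n)$. This proves (b).

Under the assumptions of (c), we have $ms\le1$ and $ns^2\le1/2$. Since $Js\le1/2$ and $hg=O(d)$, Lemma 2(b) gives total distance at most
$$ChJ(\Lambda s^2m^{3/2}+s^3m^3)=O(\Lambda\kappa+\kappa^2).$$
We have $\Lambda=e^{O(d)}$ in the Large setting and $\Lambda=O(1)$ in the Small setting. In the Masked setting, $s^2n/p\le g^2/(4d)\le1$, so again $\Lambda=O(1)$. Replacement adds at most $2/n$. ∎

### A.6 Proof of Theorems 3 and 4

**Independent parts.** Split the users into $r$ parts of size $n'=\lfloor n/r\rfloor$, leaving the remaining users isolated. Independently for each part $i$, draw a uniform sign $\sigma_i$ and a graph $G_i$ distributed as $G^{\sigma_i}$ on $n'$ users. Let $D'=\Theta(n'dg)$ be the corresponding value of $D$.

*Claim.* Suppose Proposition 1(a) holds for $n'$ users. Suppose also that every $\varepsilon$-relationship DP protocol with $m'=\lfloor32m/(\delta r)\rfloor$ participants has $\mathrm{TV}\le\delta/8$ on one part. Then the loss is $\Omega(n^2d^2g^2/r)$.

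By (1), the parts remain independent given the transcript $\pi$. So the loss is at least $\sum_i\mathbb E\,\mathbb V[f_\triangle(G_i)\mid\pi]$.

At least $r/2$ parts have at most $2m/r$ participants in expectation. Fix such a part. Under either value of $\sigma_i$, it has more than $m'$ participants with probability at most $\delta/8$.

A collector can simulate the other parts and stop just before exceeding $m'$ participants in this one. This is an $\varepsilon$-relationship DP protocol on $n'$ users. It follows that the full transcripts under $\sigma_i=+$ and $\sigma_i=-$ satisfy $\mathrm{TV}\le3\delta/8$.

Compare $\mathbb E[f_\triangle(G_i)\mid\pi]$ with the threshold $\frac32\delta D'$. By Proposition 1(a), the probabilities under the two signs that it misses $f_\triangle(G_i)$ by at least $\delta D'/2$ sum to at least $\delta-\delta/8-3\delta/8=\delta/2$. The part therefore contributes $\Omega(D'^2)$, which proves the claim.

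**Theorem 4(a).** Take $r=\lceil C_1\kappa^2\rceil$ for a large constant $C_1$. If $1\le m\le cn/d^2$ with $c$ small enough, then $n'$ exceeds any required constant multiple of $d^2$. Moreover,
$$dm'^{3/2}/n'=O(\kappa/\sqrt r)=O(C_1^{-1/2}).$$
By Proposition 1(c), the claim applies in the Small setting. It also applies in the Masked setting if $d\ge24\ln n$. The loss is
$$\Omega\big(g^2\min\{n^2d^2,\ n^4/m^3\}\big)=\Omega(g^2\Phi_2/d).$$
Substituting $g=3$ and $g=\lfloor\sqrt d\rfloor$ proves (a).

**Theorem 4(b).** Use the Large setting with $r=1$. For suitable $c$ and $C$, the assumption $1\le m\le ce^{-Cd}n^{2/3}$ makes $n/d^2$ large. It also makes the bound in Proposition 1(c), for $m'$ participants, at most $\delta/8$. The claim gives $\Omega(n^2d^4)$.

**Theorem 3 for $m\le cn/d$.** Use the Large setting with $r=\lceil C_1m^2d/n\rceil$. For small $c$ we have $n'>d$, and $m'^2d/n'=O(1/C_1)$. Proposition 1(b) and the claim give $\Omega(n^2d^4/r)=\Omega(\Phi_1)$.

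**Theorem 3 for $m>cn/d$.** This case does not use privacy. Let
$$t=\min\{\lfloor d/2\rfloor,\lfloor n/(10m)\rfloor\}\ge1,\qquad b=\lfloor d/(2t)\rfloor.$$
Then $t=\Omega(n/m)$ and $d/4\le bt\le d/2$.

Form $N=\lfloor n/(3bt)\rfloor$ fixed clusters, each with three classes of $bt$ users. Join the third class completely to the first two. Divide each of the first two classes into $b$ blocks of size $t$. For each pair of blocks, one from each of these classes, an independent fair bit decides whether they are completely joined. All degrees are at most $d$, and each bit contributes $bt^3$ triangles.

There are $Nb^2$ bits, and each user sees at most $b$ of them. Since $d\le n/10$, we have $Nb\ge n/(4t)$, whereas $m\le n/(10t)$. So $\Omega(nb/t)$ bits are seen by no participant. By (1), these bits remain independent and fair given the transcript and the other bits. The loss is therefore
$$\Omega\big((nb/t)(bt^3)^2\big)=\Omega(nd^3t^2)=\Omega(n^3d^3/m^2).\qquad∎$$

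### A.7 Proof of Corollaries 1 and 2

If $m>cn/d^2$, then $\Phi_2=O(\Phi_1)$. The lower bound in Corollary 1 thus follows from Theorems 3 and 4(a).

For the upper bound, note first that the constant estimate $0$ has loss at most $n^2d^4$. If $m\ge(n\ln n)/d$, use Theorem 2(c). Otherwise $n^2d^4/m\le\ell n^3d^3/m^2$, and we use the best of Theorem 2(a), Theorem 2(b), and the constant estimate. When $d<\ln n$, the constant estimate replaces (b), since then $n^2d^4=\ell n^2d^3$. Theorems 2(c) and 3 give the statement for $m=\lfloor n/10\rfloor$.

For Corollary 2, Theorem 2(a) gives $m^*=O((n/d)^{2/3})$. Theorem 2(b) gives $m^*=O(\sqrt{n/d})$ when $d\ge C\alpha^{-2}\ln n$. For small $\alpha$, Theorem 3 gives $m^*=\Omega(\sqrt{n/d})$, and Theorem 4(b) gives $m^*\ge ce^{-Cd}n^{2/3}$. Together these bounds prove all three cases. ∎
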